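# Gradient Flow on the Smooth Locally Exact Penalty Can Take Superpolynomial Time for Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth locally exact penalty (SLEP) of Jiang, Liu and Xiao allows gradient methods to handle the constraint $X^\top MX=I_p$ without retractions or linear solves with $M$. We show that this saving can have a superpolynomial price, already for canonical correlation analysis with two views and $p=1$. For every penalty parameter and every $k$, we construct instances of dimension $n\to\infty$ with condition number at most $n$ and eigengap at least $1/n$. With probability tending to one, the gradient flow of SLEP started from $\mathcal N(0,I_n/n)$ stays almost orthogonal to the solution until time $n^k$. Throughout this time it lies in a region where the penalty is exact and every nonoptimal stationary point is a strict saddle. The same flow preconditioned by $M^{-1}$ succeeds in time $O(n\log n)$. The lower bound also holds for gradient descent in exact arithmetic with all sufficiently small constant step sizes.

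## 1 Introduction

We consider the one-column case of optimization over the generalized Stiefel manifold,
$$
\min_{x\in\mathbb R^n}\ f(x):=-\tfrac12x^\top\Sigma x\qquad\text{s.t.}\quad x^\top Mx=1, \tag{OCP}
$$
with the following data.

**Problem 1.1 (CCA).** The matrix $\Sigma\succ0$ is the joint covariance of two random vectors, and $M$ is its block diagonal part. This is the two-view case of the generalized canonical correlation analysis that motivates [1]. The solution $u_\star$ is a leading eigenvector of the pencil $(\Sigma,M)$ with $u_\star^\top Mu_\star=1$. The *gap* is the difference between the two largest eigenvalues of this pencil.

For this problem, the penalty model of Jiang, Liu and Xiao [1] is
$$
h(x):=f(\varphi x)+\tfrac\beta4(m-1)^2,\qquad m:=x^\top Mx,\quad\varphi:=\tfrac12(3-m). \tag{SLEP}
$$
Their method SLG applies gradient steps to $h$, and may then post-process the result by $\mathcal R(x)=x/\sqrt m$.

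### 1.1 Existing works

The model in [1] extends the penalty of Xiao and Liu [2] for $M=I$. The results of [1] include a local equivalence of stationary points and a comparison of costs per iteration. They do not bound the time needed to reach a global solution.

Global rates for CCA are known for methods that approximately solve linear systems with $M$ [3]. The landing method avoids such solves and has a rate of convergence to critical points [4]. For preconditioned inverse iteration, the rate in [5] requires a condition on the starting vector, and [6] lists global convergence of preconditioned eigensolvers from a generic start as an open problem.

Gradient descent almost surely avoids strict saddles [7], and escapes them in polynomial time when noise is injected [8]. A random start alone suffices for some structured problems, such as Gaussian phase retrieval [9]. In the other direction, Du et al. [10] built a piecewise defined function on which gradient descent needs exponential time; see also [11]. Their example is the closest earlier result, and we borrow its idea of a chain of saddles with multiplying waiting times. We know of no earlier example of this kind for an eigenvalue problem.

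### 1.2 Motivation

A step on SLEP is cheaper than a step in the metric induced by $M$. Whether this is a real saving depends on the number of steps. CCA has no spurious local minimizers, so it is natural to expect that dropping $M^{-1}$ costs at most a polynomial factor. We show that this expectation is false.

The construction in [10] does not carry over directly. There, each escape direction is stable until shortly before it is needed. In an eigenvalue problem, every higher eigenvector is a direction of negative curvature at every lower saddle.

We suppress these directions by cancellation. The multiplier estimate built into SLEP need not be monotone in time, and during a transition between two saddles it can be made to follow a prescribed curve. We choose the curve so that, in certain $3\times3$ pencils, the dominant direction before the transition is carried exactly into decaying directions after it. Symmetric tensor powers amplify the resulting decay by a factor $q$ in the exponent, while their dimension is polynomial in $q$. Each transition then multiplies the waiting time by at least $q$.

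### 1.3 Contributions

**Theorem 1.2.** *Fix $\beta>0$ and an integer $k\ge1$. There is a sequence of instances of Problem 1.1, of dimensions $n\to\infty$, with $I\preceq M\preceq nI$ and gap at least $1/n$, that has the following property. Let*
$$
\dot x=-\nabla h(x),\qquad x(0)\sim\mathcal N(0,I_n/n).
$$
*With probability tending to one, for all $0\le t\le n^k$,*
$$
\tfrac12\le x(t)^\top Mx(t)\le2.2,\qquad \big(u_\star^\top Mx(t)\big)^2\le n^{-1/4}.
$$
*In particular, $f(\mathcal R(x(t)))-f(u_\star)\ge\mathrm{gap}/4$ throughout this interval.*

Thus no bound polynomial in the dimension, the condition number and the inverse gap holds for this flow. Section 4 transfers the result to sufficiently small step sizes and shows that preconditioning by $M^{-1}$ removes the delay.

The instances have exactly tuned real entries, and the Gaussian starting point is infeasible. We make no claim about feasible starts, Barzilai–Borwein steps or floating-point arithmetic.

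### 1.4 Organization

Section 2 gives notation, constants and the stationary points of $h$. Section 3 proves Theorem 1.2. Section 4 gives the algorithmic consequences, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

A *pencil* is a pair $(A,M)$ of symmetric matrices. If $M\succ0$, its *levels* are its generalized eigenvalues. Its *rates at $\lambda$* are the eigenvalues of $A-\lambda M$. The *mass* of $x$ is $x^\top Mx$, and the *weight* of a scalar pencil is $M$. Given a function $\lambda(t)$, the *propagator* $U(t,t')$ is the solution operator of $\dot y=(A-\lambda(t)M)y$.

We take $\Sigma=\frac32M+\eta A$ with $\eta$ small. Differentiation gives $-\nabla h=\eta\varphi^2(A-\lambda M)x$, where
$$
\lambda=\frac1\eta\Big(\frac{x^\top\Sigma x}{\varphi}+\frac{\beta(m-1)}{\varphi^2}-\frac32\Big)
=\frac{x^\top Ax}{\varphi}+\frac{(m-1)(\frac94\varphi+\beta)}{\eta\varphi^2}. \tag{1}
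$$
We call $\lambda$ the *multiplier*. After a change of time, the gradient flow is
$$
\dot x=(A-\lambda(x)M)x. \tag{2}
$$
Its limit as $\eta\to0$ is the gradient ascent flow of $\frac12x^\top Ax$ on the ellipsoid $m=1$:
$$
\dot x=(A-\lambda M)x,\qquad\lambda=\frac{x^\top MAx}{\|Mx\|^2}. \tag{3}
$$

We use four standard facts.

**(F1) Fastest unstable orbit.** Let $u$ be an equilibrium of a smooth field whose second derivative is bounded by $L\ge1$ near $u$. Suppose its Jacobian $\mathcal J$ satisfies $\mathcal Jv=rv$ and $\|e^{t\mathcal J}\|=O(e^{rt})$ for $t\ge0$, where $r>0$ and $\|v\|=1$. Then there is a unique solution of the form $u+e^{rt}v+O(Le^{2rt})$ for small $Le^{rt}$. It depends continuously, or smoothly, on parameters when the data do. This follows by contraction in Duhamel's formula, with weight $e^{-2rt}$.

**(F2) Shilnikov's problem [12].** Near a hyperbolic equilibrium of a smooth family of fields, choose coordinates $(\xi,\zeta)$ in which the stable and unstable manifolds are $\zeta=0$ and $\xi=0$. For small prescribed $\xi(0)$ and $\zeta(T)$, there is a unique small solution on $[0,T]$. As $T\to\infty$, its values $\zeta(0)$ and $\xi(T)$ tend to zero in $C^1$ with respect to the data and parameters.

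**(F3) Slow manifolds [13].** Consider a smooth system $\dot z=a(z,\nu,\eta)$, $\eta\dot\nu=b(z,\nu,\eta)$, with $z$ in a compact manifold and $\nu\in\mathbb R$. Suppose that $b=0$ and $\partial_\nu b<0$ on a graph $\nu=\nu_0(z)$ at $\eta=0$. For small $\eta$, there is an invariant graph that contains all nearby equilibria and tends to $\nu_0$ in $C^3$. This is uniform over compact parameter sets.

**(F4) Poincaré–Miranda [14].** A continuous map $[0,1]^d\to\mathbb R^d$ has a zero if, for each $i$, its $i$-th component is positive on $s_i=0$ and negative on $s_i=1$.

### 2.2 Constants

Put $J=50k$. Positive constants $c,C$ depend only on $J$ and $\beta$, and may change between occurrences. For a large integer $q$, set
$$
W=(\log q)^2,\quad\varepsilon=e^{-W},\quad\eta=q^{-4},\quad Q=q^3,\quad\sigma=e^{-Q/W},\quad q_j=\lceil q^{1+j/J}\rceil,\quad n=2q^{40}.
$$
The letter $P$ denotes a bound of the form $q^C$. A quantity is *negligible* if it is $O(e^{-cW})$. It remains negligible after multiplication by $P$.

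For $1\le i\le2J$, let $\theta_i=100^{2J+1-i}$. Fix consecutive adjacent intervals $I_i\subset(0,1)$ of lengths $\theta_i^{-2}$. For $s=(s_{jl})_{1\le j<l\le J}$ in the unit cube, define
$$
\ell_{j,s}=-2\sum_{l>j}s_{jl}\big(\theta_{2l-1}\mathbf 1_{I_{2l-1}}+\theta_{2l}\mathbf 1_{I_{2l}}\big).
$$

**Definition 2.1.** A bounded continuous function $\lambda:\mathbb R\to\mathbb R$ *realizes* $\ell_{j,s}$ at time $T$ if
$$
\inf_{t\notin[T,T+1]}\lambda(t)>0,\qquad\inf_t\lambda(t)>-\theta_{2j},\qquad\int_0^1|\lambda(T+t)-\ell_{j,s}(t)|\,dt<\frac1{100\,\theta_1}.
$$
This condition is open in the supremum norm.

### 2.3 Optimality conditions

**Proposition 2.2.** *For Problem 1.1 and any $\beta>0$, the stationary points of $h$ in $\{m<3\}$ are the origin and the feasible eigenvectors of $(\Sigma,M)$. Each is a global solution of (OCP) or a strict saddle.*

*Proof.* We have
$$
x^\top\nabla h(x)=(m-1)\big(\tfrac32\varphi\,x^\top\Sigma x+\beta m\big). \tag{4}
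$$
A nonzero stationary point therefore has $m=1$, and then $\Sigma x=(x^\top\Sigma x)Mx$. If it is not optimal, then $u_\star^\top Mx=0$ and
$$
u_\star^\top\nabla^2h(x)u_\star=x^\top\Sigma x-u_\star^\top\Sigma u_\star<0.
$$
Finally, $\nabla^2h(0)=-\frac94\Sigma-\beta M$. ∎

## 3 Theoretical results

### 3.1 Prescribing the multiplier

We first construct the transitions between saddles. The pencils in this subsection do not depend on $q$.

**Proposition 3.1.** *There are pencils $D_j=(A_j(s),M_j)$, $0\le j\le J$, continuous in $s$ and with $M_j\succ0$, and times $T_j$, with the following properties.*

1. *$D_0=(w,w)$ is scalar with $w\ge4\|M_1\|$, and $D_J$ is scalar. The top level $\rho_j$ of $D_j$ is simple, and $\rho_j\ge\rho_{j-1}+1$. Denote its eigenvector of mass one by $u_j$.*
2. *For $1\le j<J$, the top rate $r_j$ of $D_j$ at $\rho_{j-1}$ is positive and simple, with unit eigenvector $v_j$.*
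3. *For $1\le j<J$ and small $\eta$, equation (2) on $D_{j-1}\oplus D_j$ has a solution $x_j^\circ$ with $m=1+O(\eta)$ and*
$$
x_j^\circ(t)=u_{j-1}+e^{r_jt}v_j+O(e^{2r_jt})\quad(t\le0),\qquad x_j^\circ(t)=u_j+O(e^{-ct})\quad(t\ge0).
$$
*Its multiplier is bounded, and every continuous function within distance $c$ of it realizes $\ell_{j,s}$ at $T_j$.*

*All bounds are uniform in $s$ and $\eta$.*

*Proof.* We work with (3) until Step 3. All choices are uniform on the cube and continuous in $s$.

*Step 1: an orbit with the required multiplier.* We construct preliminary pencils successively for $j=1,\dots,J-1$. Let $\rho\ge1$ be the preceding top level. The new pencil is the direct sum of four parts:

- a scalar *starter* of weight $\mu_a$ and level $\rho+1$;
- a scalar *clamp* of weight $1$ and level $\rho+2$;
- a *program* $(\Gamma,\mu K)$, where $\Gamma=\operatorname{Diag}(1,\dots,d)$ and $K=\mathbf 1\mathbf 1^\top+\vartheta I$;
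- a scalar *finisher* $(r_f,\mu)$.

Let $m_a,m_c,m_f$ be the three scalar masses, and let $y$ be $\sqrt\mu$ times the program coordinates. Then $m_a+m_c+y^\top Ky+m_f=1$, and
$$
\dot y=(\Gamma-\mu\lambda K)y,\qquad\dot m_f=2(r_f-\mu\lambda)m_f,
$$
$$
\lambda=\frac{\mu_a(\rho+1)m_a+(\rho+2)m_c+y^\top K\Gamma y+r_fm_f}{\mu_am_a+m_c+\mu\|Ky\|^2+\mu m_f}. \tag{5}
$$
These equations remain regular at $\mu=0$ as long as $m_c>0$.

First take $\mu=m_a=m_f=0$. Then $y_i=c_ie^{it}$ with free coefficients $c_i$, and $\lambda=\rho+2-\dot m_c/(2m_c)$.

Choose a smooth function on $[0,2]$ that equals $1$ near $0$ and on $[1,2]$, and satisfies the last two conditions of Definition 2.1 with $T=0$. There is a smooth function $\bar m:(-\infty,2]\to(0,1)$ such that

- $\rho+2-\dot{\bar m}/(2\bar m)$ equals the chosen function on $[0,2]$ and is at least $1$ for $t\le0$;
- $\bar m=1-e^{2t}$ for $t\le-2$.

Indeed, it suffices to let $\bar m$ fall far enough on $[-2,0]$.

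Now $\sqrt{1-\bar m}$ is a smooth function of $e^t\in[0,e^2]$ that vanishes at zero. Approximate it in $C^1$ by its Bernstein polynomial $\sum_{i=1}^dc_i(s)e^{it}$, and then take $\vartheta>0$ small. The resulting clamp mass $\hat m=1-y^\top Ky$ is at least some $m_*>0$ on $(-\infty,2]$. Its multiplier $\hat\lambda$ is uniformly as close as we wish to the prescribed one.

Next add $m_f=e^{2r_f(t-2)}$, up to the time $t^*$ at which $m_f=m_*/2$. The multiplier becomes
$$
\frac{\hat\lambda\hat m+(r_f-\rho-2)m_f}{\hat m-m_f}.
$$
For large $r_f$ we have $1<t^*<2$, and this function is close to $\hat\lambda$ on $(-\infty,1]$ and at least $1/2$ on $[1,t^*]$. Take $r_f>d+2$ so large that also
$$
r_fK\succ\Gamma,\qquad r_f\|Ky\|^2\ge y^\top K\Gamma y\ \text{ for all }y,\qquad\frac{r_fm_*}4>\max_{y^\top Ky\le1}|y^\top K\Gamma y|.
$$
Set $\mu_a=r_f+1$. For $j=1$, also set $w=4\mu_a$.

Fix a very negative time $t_-$. Keep the values of $y$ and $m_f$ at $t_-$, and take $\mu>0$ and $m_a(t_-)>0$ small. By continuous dependence, the multiplier changes arbitrarily little on $[t_-,t^*]$.

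Before $t_-$, formula (5) gives $1\le\lambda\le\rho+3$ as long as $y$ and $m_f$ are small. These variables then decay backward in time, so the bound persists. After $t^*$, a termwise comparison in (5) gives $\lambda\le r_f/\mu$. Hence $m_f$ is nondecreasing and at least $m_*/4$, and the numerator in (5) stays positive. The complete orbit thus realizes $\ell_{j,s}$.

Since (3) is a gradient flow on a compact manifold, each limit set consists of eigenvectors of a single level. The forward limit is the finisher, whose level is the largest and is simple. The backward limit is the starter, whose level is the smallest: at any higher level, the nonzero starter coordinate would grow exponentially backward in time.

*Step 2: joining the orbits.* All preliminary pencils are now fixed. In each, add a small off-diagonal column $g_j$ and its transpose to $A_j$, coupling the starter to the other coordinates.

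When all $g_j$ vanish, the starter has the largest rate at $\rho$, namely $\mu_a$. The orbit (F1) from the preceding finisher lies in the plane of these two scalar modes. It converges to the starter and has $\lambda\in[\rho,\rho+1]$. The starter is a hyperbolic saddle of $D_{j-1}\oplus D_j$, and its unstable manifold contains the orbits of Step 1.

Let $a(t)>0$ be the starter coordinate along this entry orbit. Let $U$ be the propagator of the clamp, program and finisher along it. Fix a time $\bar t$ at which the orbit is near the starter. To first order in $g_j$, the entry orbit and the stable manifold of the starter move in the unstable directions by
$$
\int_{-\infty}^{\bar t}U(\bar t,t)a(t)\,dt\;g_j\qquad\text{and}\qquad-\int_{\bar t}^\infty U(\bar t,t)a(t)\,dt\;g_j,
$$
respectively. The integrals converge because the limiting rates lie in $(0,\mu_a)$.

The separation therefore has derivative $\int_{\mathbb R}U(\bar t,t)a(t)\,dt$. This matrix is block diagonal, and its scalar blocks are positive. Its program block tends to a positive diagonal matrix as $\mu\to0$. The entry orbit does not depend on this $\mu$, so we may require invertibility when choosing $\mu$ in Step 1.

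In the coordinates of (F2), write the entry point as $(\xi(g_j,g_{j-1}),\zeta(g_j,g_{j-1}))$. We have shown that $\zeta$ has an invertible derivative in $g_j$, and it vanishes at $g_j=0$. Let $\zeta_1(s)$ describe the orbit of Step 1 at a fixed early time. We require $\zeta(g_j,g_{j-1})$ to equal the initial unstable coordinate of the solution with boundary data $\xi(g_j,g_{j-1})$ and $\zeta_1(s)$.

By (F2) and the implicit function theorem, this determines $g_j$ for large $T$, successively in $j$. The solutions are continuous in $s$ and tend to zero as $T\to\infty$.

For large $T$, the perturbed entry orbit passes near the starter, follows the orbit of Step 1, and converges to the perturbed finisher, which is a sink. Its multiplier realizes $\ell_{j,s}$ at a time $T_j$ independent of $s$. Fix such a $T$, and choose $D_J$ of weight one and sufficiently high level.

*Step 3: positive $\eta$.* In (2), use the variables $z=x/\sqrt m$ and $\nu=(m-1)/\eta$. At $\eta=0$, the right side of the equation for $\eta\dot\nu$ is
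$$
2z^\top MAz-2\|Mz\|^2\big(z^\top Az+(\tfrac94+\beta)\nu\big).
$$
Thus (F3) applies. On the invariant graph, the field and multiplier converge to those of (3). The feasible eigenvectors remain equilibria, and $r_j,v_j$ are unchanged. By (F1), continuous dependence and attraction to the sink, the orbit and its multiplier converge uniformly in time, with uniform exponential tails. ∎

### 3.2 Cancellation in dimension three

For $2\le l\le J$, let $F_l$ be the pencil on $\mathbb R^3$, with coordinates numbered $0,1,2$, given by
$$
A_{F_l}=-2W\operatorname{Diag}(0,\theta_{2l-1}^2,\theta_{2l}^2)-\varepsilon(\mathbf 1\mathbf 1^\top-I),\qquad M_{F_l}=2W\operatorname{Diag}(0,\theta_{2l-1},\theta_{2l}).
$$
At a constant $\lambda>0$, it has one almost neutral direction and two rapidly decaying ones. A suitable multiplier makes all three decay.

**Proposition 3.2.** *Let $\lambda$ realize $\ell_{j,s}$ at $T_j$, let $l>j$, and let $U$ be the propagator of $F_l$. For large $q$,*
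$$
\|U(t,t')\|\le e^{5W+2\varepsilon(t-t')}\qquad(t\ge t'). \tag{6}
$$
*There is a number $\chi_l(\lambda)$, continuous in $\lambda$, that is positive if $s_{jl}=0$ and negative if $s_{jl}=1$. If $\chi_l(\lambda)=0$, then*
$$
\|U(S,-S)\|\le e^{-S}\qquad\text{for all }S\ge W. \tag{7}
$$

*Proof.* Shift time so that $T_j=0$. This constant shift is absorbed by the slack in the estimates below.

For $i\in\{2l-1,2l\}$, the corresponding diagonal entry of the generator is $W\gamma_i$, where $\gamma_i=2\theta_i(-\theta_i-\lambda)$. Outside $[0,1]$ we have $\gamma_i\le-10$. The contributions to $\int(\gamma_i)_+$ are as follows:

- the interval $I_i$ contributes at most $2$, and nothing if $s_{jl}=0$;
- intervals with larger index contribute nothing;
- intervals with smaller index contribute at most $4\sum_{i'<i}\theta_i/\theta_{i'}\le4/99$;
- the approximation error contributes at most $0.02$.

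Hence $\int(\gamma_i)_+\le2.1$, and $\int(\gamma_i)_+\le0.1$ if $s_{jl}=0$. This gives (6).

*Definition of $\chi_l$.* Outside $[0,1]$, the cone $|y_1|+|y_2|\le\varepsilon y_0$ is invariant, and solutions in it satisfy $|\dot y_0|\le\varepsilon^2y_0$. By compactness, some nonzero solution stays in the cone for all $t\le-1$. Let $a$ be its value at $-1$, normalized by $a_0=1$.

On this half-line, the sum of the two largest rates is at most $-10W+4\varepsilon$, and this bounds the growth rate of areas. Consider the area spanned by an arbitrary solution and the cone solution. It follows that $U(-1,-S)$ is within $2e^{-9W(S-1)}$ of a matrix with range in $\mathbb Ra$. In particular, $a$ is unique and continuous in $\lambda$.

The same argument for $U(S,2)^\top$ gives a vector $b$ in the cone with $b_0=1$. Define
$$
\chi_l=b^\top U(2,-1)a.
$$
If $\chi_l=0$, the leading term of $U(S,2)U(2,-1)U(-1,-S)$ vanishes, and (7) follows from (6).

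*Sign of $\chi_l$.* Expand $U(2,-1)$ in powers of $\varepsilon$. The terms are integrals over paths in $\{0,1,2\}$. A jump contributes $-\varepsilon$, and a stay in a state contributes the exponential of its integrated diagonal entry. The paths with a given start and $\nu$ jumps have total measure at most $6^\nu/\nu!$.

If $s_{jl}=0$, this gives $\chi_l=1+O(\varepsilon e^{0.2W})>0$.

Let $s_{jl}=1$. Define the *cost* of a path as its number of jumps plus its number of nonzero endpoints. Each unit of cost contributes a factor of modulus at most $\varepsilon$. The constant path at $0$ contributes $1$. The other paths fall into four classes.

- A path that visits just one nonzero state has cost at least two. These paths contribute $O(e^{0.1W})$.
- Paths of cost at least four contribute $O(e^{0.2W})$.
- A path of cost three that visits both nonzero states makes a single excursion from $0$. If it has a nonzero endpoint, this excursion either misses $[0,1]$ or covers one of $[-1,0]$ and $[1,2]$. These paths contribute $O(1)$.
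- The remaining paths are $0\to1\to2\to0$ and $0\to2\to1\to0$. All contribute negatively.

In the last class, take the paths $0\to1\to2\to0$ that jump within distance $c$ of the three endpoints of $I_{2l-1}$ and $I_{2l}$. They contribute at most $-c\varepsilon^3e^{3.9W}$. Therefore $\chi_l\le-ce^{0.9W}+O(e^{0.2W})<0$. ∎

### 3.3 The instance

For a $3\times3$ matrix $Z$, let $Z^{[d]}$ be the restriction of $\sum I\otimes\cdots\otimes Z\otimes\cdots\otimes I$ to symmetric tensors of order $d$. This space has dimension $\binom{d+2}2$. Define $B_1=D_1$ and, for $j\ge2$,
$$
B_j=\big(A_j\otimes I+I\otimes A_{F_j}^{[q_j]},\ \ M_j\otimes I+I\otimes M_{F_j}^{[q_j]}\big).
$$
Along any multiplier,
$$
U_{B_j}=U_{D_j}\otimes U_{F_j}^{\otimes q_j},\qquad\|U_{B_j}\|=\|U_{D_j}\|\,\|U_{F_j}\|^{q_j}. \tag{8}
$$

Form the direct sum of

- one copy each of $D_0$, $B_1$ and $B_J$;
- $q^5$ copies of $B_j$ for each $2\le j<J$;
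- enough scalar *bulk* modes, of weight $1/Q$ and level $-1/(2\eta)$, to reach dimension $n/2$.

In the first matrix of this sum, add a symmetric coupling $\varepsilon$ between $D_0$ and the first bulk coordinate. Also add a symmetric coupling $\sigma v_1$ between $D_0$ and $B_1$. Call the result $(A_+,M_+)$, and set
$$
A=A_+\oplus(-A_+-M_+/\eta),\qquad M=M_+\oplus M_+,\qquad\Sigma=\tfrac32M+\eta A.
$$
We call the second summand the *mirror*. The orthogonal change to sums and differences of the two halves leaves $M$ unchanged and turns $\Sigma$ into
$$
\begin{pmatrix}M_+&\frac12M_++\eta A_+\\ \frac12M_++\eta A_+&M_+\end{pmatrix}. \tag{9}
$$
The mirror of a bulk mode has the same weight and level, and we count it as bulk. There are $O(q^9)$ other coordinates.

If $\varepsilon$ is replaced by zero, $B_j$ splits into $D_j$ and copies of $D_j$ shifted by scalar pencils. These scalar pencils have weight at least $W$ and level in $[-\theta_1,-\theta_{2j}]$. They lower the rates when $\lambda>-\theta_{2j}$, and lower them by at least $W$ when $\lambda>0$. The terms containing $\varepsilon$ or $\sigma$ change $A$ by at most $P\varepsilon$.

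Consequently, each $B_j$ has bounded levels and satisfies
$$
A_{B_j}\preceq CI,\qquad cI\preceq M_{B_j}\preceq Cq^2WI. \tag{10}
$$
All levels of $(\Sigma,M)$ are within $o(1)$ of $1/2$, $1$ or $3/2$. By (9), we have an instance of Problem 1.1. Its leading eigenvector lies in $B_J$, and its gap is at least $\eta/2$.

Let $x_{(j)}$ be the component of $x$ in the copies of $B_j$ in the first half. *Core $j$* consists of all coordinates except $x_{(j+1)},\dots,x_{(J)}$. Let $\mathcal U_j$ be its set of top eigenvectors of mass one, which is a sphere or a pair of points.

From now on, $\rho_j,u_j,r_j,v_j$ denote the corresponding quantities for the assembled pencil. They differ from the earlier ones by at most $P\varepsilon$, with $D_j$ embedded as above. For core $0$ and for the reference orbit with $j=1$, we set $\sigma=0$ and treat that coupling as an error term. This moves $\mathcal U_1$ by at most $P\sigma$.

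**Proposition 3.3.** *The following hold for large $q$, uniformly in $s$.*

1. *Suppose a curve solves (2) on core $j$ up to an error of norm at most $\delta$. If $\delta$ and its initial distance to $\mathcal U_j$ are negligible, then*
$$
\operatorname{dist}(x(t),\mathcal U_j)\le e^{-ct}\operatorname{dist}(x(0),\mathcal U_j)+C\delta.
$$
2. *For $1\le j<J$, let $x_j^*$ be the orbit (F1) that leaves $u_{j-1}$ along $v_j$. It converges exponentially to $\mathcal U_j$. Its multiplier $\lambda_j^*$ is continuous in $s$ and realizes $\ell_{j,s}$ at $T_j$.*
3. *Let $S\ge cW$. Suppose a curve solves (2) on core $j$ up to an error $Pe^{-2r_jS}$, and at time $-S$ is within $Pe^{-2r_jS}$ of $u_{j-1}+e^{-r_jS}v_j$. Then it stays within $Pe^{-r_jS/4}$ of $x_j^*$ on $[-S,S]$.*

*Proof.* The Jacobian of (2) is
$$
\mathcal J(x)=A-\lambda M-Mx\,\nabla\lambda^\top,\qquad\nabla\lambda=\frac2\varphi Ax+2(\partial_m\lambda)Mx.
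$$
It is $P$-Lipschitz near the orbits under consideration, and there $\partial_m\lambda\ge c/\eta$.

At $u\in\mathcal U_j$, the Jacobian equals $A-\rho_jM-\kappa\,Mu\,u^\top M$ with $\kappa\ge c/\eta$. On core $j$, the matrix $\rho_jM-A$ has kernel $\operatorname{span}\mathcal U_j$ and is at least $c$ on the orthogonal complement. A vector normal to $\mathcal U_j$ at $u$ has the form $z+au$, with $z$ in that complement. Its Jacobian form is at most
$$
-c\|z\|^2-\kappa(a+u^\top Mz)^2\le-c\|z+au\|^2,
$$
because $u$ and $Mu$ are bounded. Differentiating the distance to $\mathcal U_j$ proves part 1.

Write $r=r_j$. At points at negligible distance from $x_j^\circ(t)$, the symmetric part of $\mathcal J$ on core $j$ is at most
$$
\tfrac32r\quad(t\le-C\log q),\qquad C\quad(|t|\le C\log q),\qquad\tfrac14r\quad(t\ge C\log q).
$$
The outer bounds hold because the Jacobians at the two limits are at most $r$ and $0$, and the tails are exponential. For the middle bound, $Ax$ and $Mx$ are bounded, and the term containing $\partial_m\lambda$ is negative semidefinite. Also $A-\lambda M\preceq CI$ on core $j$, since $\lambda>-\theta_{2j}$.

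By Gronwall's inequality, initial discrepancies and errors are therefore amplified on $[-S,S]$ by at most $Pe^{7rS/4}$, provided both curves stay at negligible distance from $x_j^\circ$.

Take $S=W/(2r)$. By (F1), $x_j^*(-S)$ and $x_j^\circ(-S)$ differ by at most $P\varepsilon$. Moreover, $x_j^\circ$ solves the assembled equation up to an error $P\varepsilon$. Their distance on $[-S,S]$ is thus at most $P\varepsilon^{1/8}$, which also justifies the proviso. It remains negligible for $t\le-S$ by (F1). For $t\ge S$, part 1 keeps $x_j^*$ at negligible distance from $u_j$; here we use that the orbit stays in a single copy of $B_j$.

The multipliers consequently differ negligibly. Continuity in $s$ follows from (F1) and the uniform exponential tails. This proves part 2. The same amplification bound, together with (F1), proves part 3. ∎

We now fix $s$. By Propositions 3.2 and 3.3, the functions $s\mapsto\chi_l(\lambda_j^*)$ satisfy the hypotheses of (F4). Choose $s$ so that
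$$
\chi_l(\lambda_j^*)=0\qquad\text{for all }1\le j<l\le J. \tag{11}
$$
This choice is deterministic and does not involve the initial point.

### 3.4 The initial phase

Let $x(0)\sim\mathcal N(0,(2Q/n)I)$; we rescale at the end. Let $b$ be the total bulk mass, $\xi$ the first bulk coordinate, and $y$ the coordinate of $D_0$. For $2\le j<J$, arrange $x_{(j)}(0)$ as a matrix $Y_j$ with one column per copy. It has $O(q^4)$ rows and $q^5$ columns.

Let $\mathcal E$ be the event that

- $1.9\le b(0)\le2.1$, and the non-bulk part of $x(0)$ has norm at most $q^{-10}$;
- $|\xi(0)|\ge1/n$, and $Y_jY_j^\top\succeq n^{-2}I$ for $2\le j<J$.

Each coordinate has variance $q^{-37}$, so standard Gaussian estimates give $\Pr(\mathcal E)\to1$. The rest of the argument is deterministic on $\mathcal E$.

**Proposition 3.4.** *At time $t_0=q^{-1/2}$, core $0$ is at negligible distance from $\mathcal U_0$, and*
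$$
\|x_{(1)}\|=o(\sigma),\qquad\|x_{(l)}\|\le e^{-cQ}\quad(l\ge2),\qquad\int_0^{t_0}|\lambda|\le CQ.
$$
*On $[0,t_0]$ we have $1/2\le m\le2.2$ and $\|x_{(J)}\|\le q^{-10}$.*

*Proof.* Put $\omega=wy^2$. With $m=b+\omega$, define
$$
\Phi(b,\omega)=\frac{b+(\frac32+\eta)\omega}{\varphi}+\frac{\beta(m-1)}{\varphi^2}-\frac32.
$$
Both partial derivatives are positive for $m<3$. Moreover, $\Phi\ge1/2$ if $m\ge3/2$, and $\Phi<-0.8$ if $m\le1/2$.

Let $z$ collect the coordinates other than $y$ and the bulk. By (1), $\eta\lambda=\Phi+O(q^3\|z\|^2+P\varepsilon)$. The equations of motion give
$$
\dot b=-\frac{\eta^{-1}+2\lambda}{Q}\,b+O(P\varepsilon),\qquad
\dot\xi=-\frac{\eta^{-1}+2\lambda}{2Q}\,\xi+\varepsilon y,\qquad
\dot y=w(1-\lambda)y+\varepsilon\xi+O(\sigma).
$$

Until $b$ falls to $1.6$, we have $\lambda\asymp1/\eta$. The non-bulk coordinates contract at rate at least $c/\eta$, apart from a forcing $P\varepsilon$. This lasts for a time of order $Q\eta=1/q$. At its end, $y$ and $z$ are $O(P\varepsilon)$. The unforced components $x_{(l)}$, $l\ge2$, have norm at most $e^{-cQ}$.

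We continue as long as $z$ is negligible; the estimates below show that this holds until $t_0$. Up to negligible errors, both $b$ and $\omega$ decrease when $\Phi\ge2\eta$, and both increase when $\Phi=-0.6$. Hence $\Phi$ decreases to $2\eta$ at some time $t'$, and afterwards stays in $[-0.6,2\eta]$. This gives the bounds on $m$. It also shows that the non-bulk part of the mirror keeps contracting, up to its negligible forcing.

Until $t'$, the coordinate $y$ stays small and $b\ge1$, so $t'\le C/q$. By symmetry, assume $\xi(0)>0$. Then $\xi\ge c/n$ on $[0,t']$. The forcing $\varepsilon\xi$ during the last $\eta$ units of time dominates both the initial value of $y$ and the $O(\sigma)$ term. It gives $y(t')\ge\varepsilon^2$. Duhamel's formula also gives $\|x_{(1)}(t')\|\le P\varepsilon\sigma$.

After $t'$ we have $\lambda\le3$. Both $\xi$ and $y$ remain positive, $y\ge c\varepsilon^2$, and $(\log y)^{\displaystyle\cdot}\ge-w\lambda-1$. Since $y\le C$ and $|\lambda|\le6-\lambda$,
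$$
\exp\Big(w\int_t^{\tilde t}|\lambda|\Big)\le\frac C{y(t)}\le C\varepsilon^{-2}\qquad(t'\le t\le\tilde t\le t_0). \tag{12}
$$

By (10) and (12), each $x_{(l)}$ with $l\ge2$ grows by at most $\exp(Cq^2W^2)=e^{o(Q)}$. Since $w\ge4\|M_1\|$, the propagator of $B_1$ from time $t$ has norm at most $Cy(t)^{-1/4}$. Therefore
$$
\|x_{(1)}\|\le P\varepsilon^{1/2}\sigma+C\sigma t_0=o(\sigma).
$$
Thus $z$ stays negligible. The bound on $\int|\lambda|$ follows from (12) and $t'\le C/q$.

Finally, $b$ decays at rate of order $q$ down to a negligible size, which it reaches by $t_0/2$. From then on,
$$
\dot\omega=2w\big(1-\Phi(0,\omega)/\eta\big)\omega
$$
up to a negligible error. Since $\Phi(0,1)=\eta$, the difference $\omega-1$ is negligible at $t_0$. ∎

### 3.5 Growth of the waiting times

Set $S_1=Q/W^2$ and $S_j=q_jS_{j-1}/W$.

**Proposition 3.5.** *For each $1\le j<J$, there is a time $t_j\ge S_j$ at which core $j$ is within $e^{-cS_j}$ of $\mathcal U_j$, and*
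$$
t_j+\int_0^{t_j}|\lambda|\le W^CS_j,\qquad\|x_{(l)}(t_j)\|\le e^{-cq_lS_j}\quad(l>j).
$$
*On $[t_0,t_j]$, we have $m=1+o(1)$ and $x_{(J)}$ is negligible.*

*Proof.* We use induction, starting from Proposition 3.4. Write $S,r,v,\rho$ for $S_j,r_j,v_j,\rho_{j-1}$.

*Step 1: the wait.* Follow the flow from $t_{j-1}$ until $\|x_{(j)}\|=e^{-rS}$, and let $\tau$ be the elapsed time. Provisionally cut off the wait at $C_1WS$ if $j=1$, and at $W^{C_1}S$ if $j\ge2$, where $C_1$ is large.

The later components initially have norm at most $e^{-cW^2S}$ if $j=1$, and at most $\exp(-cq^{1/J}S)$ otherwise. They grow at rate at most $C$, so they stay below $e^{-WS}$.

Components outside core $j-1$ change $\lambda$ by at most $P$ times their squared norm. Proposition 3.3(1) therefore bounds both the distance of that core from $\mathcal U_{j-1}$ and $|\lambda-\rho|$ by
$$
e^{-cW-c(t-t_{j-1})}+Pe^{-2rS}. \tag{13}
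$$
In particular, the integral of $|\lambda-\rho|$ over the wait is negligible.

Let $G$ be $D_j$ or, for $j\ge2$, $F_j$. At $\rho$ it has a top rate $r_G$ with unit eigenvector $v_G$, separated from the other rates by at least $c$. During the wait, Duhamel's formula gives
$$
e^{-r_G(t-t')}U_G(t,t')=v_Gv_G^\top+O\Big(e^{-c(t-t')}+P\int_{t'}^t|\lambda-\rho|\Big). \tag{14}
$$

*Step 2: duration and exit direction for $j\ge2$.* Initially $\|x_{(j)}\|\le e^{-cWS}$, so $\tau\ge cWS$.

By induction, the singular values of $U_G(t_{j-1},0)$ lie between $\exp(\pm W^CS_{j-1})$. Since $x_{(j)}(t)=U_{B_j}(t,0)Y_j$, formulas (8) and (14) give
$$
\|x_{(j)}(t_{j-1}+\tau)\|\ge\exp\big(r\tau-q_jW^CS_{j-1}\big).
$$
Here the bound $Y_jY_j^\top\succeq n^{-2}I$ applies regardless of how the propagator depends on $Y_j$. Thus $\tau\le W^CS$, and the cutoff is not reached.

Consider the solution $U_G(t,t_{j-1})v_G$. Applying (14) on each half of the wait shows that it ends with norm of order $e^{r_G\tau}$, at an angle at most $Pe^{-2rS}$ from $v_G$.

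Areas grow during the wait by at most $Ce^{(2r_G-c)\tau}$. Hence the propagator over the wait maps every unit vector to within $Ce^{(r_G-c)\tau}$ of the line through that solution. Composing with $U_G(t_{j-1},0)$ multiplies the relative error by at most its condition number, which is $e^{o(S)}$. At the end of the wait we obtain
$$
\frac{U_G(t,0)}{\|U_G(t,0)\|}=v_Gp_G^\top+O(Pe^{-2rS})
$$
for some unit vector $p_G$.

Taking the tensor product (8) and multiplying by $Y_j$ increases the relative error by at most $P$. Thus $x_{(j)}$ is within $Pe^{-2rS}$ of $e^{-rS}v$, after an orthogonal transformation of the copies of $B_j$. Such transformations are symmetries of (2) and preserve $\lambda$.

*Step 3: duration and exit direction for $j=1$.* Here $x_{(1)}$ starts at $o(\sigma)$ and is forced by $\sigma yv$. By (14), for $t-t_0\ge W$,
$$
x_{(1)}(t)=\pm\frac{\sigma}{r\sqrt w}\,e^{r(t-t_0)}\big(v+o(1)\big).
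$$
Since $\sigma=e^{-WS}$, we get $\tau\asymp WS$, and again the cutoff is not reached. Apply (14) on the second half of the wait. The forcing there has relative effect $O(e^{-r\tau/2})$. Hence $x_{(1)}$ ends within $Pe^{-2rS}$ of $\pm e^{-rS}v$.

*Step 4: the transition.* Shift time so that the wait ends at $-S$. By (13) and the preceding steps, core $j$ satisfies the initial hypothesis of Proposition 3.3(3), up to symmetry. For $j=1$, the coupling $\sigma$ is an admissible error.

As long as the later components stay below $e^{-2rS}$, that proposition gives
$$
|\lambda-\lambda_j^*|\le Pe^{-rS/4}\qquad\text{on }[-S,S].
$$
By (6) and Duhamel's formula, the actual and reference propagators of each $F_l$, $l>j$, differ by at most $e^{-cS}$ on every subinterval.

By (8), the later components grow by at most $\exp(CS+Cq^2W)=e^{O(S)}$. They start below $e^{-WS}$, so the required bound persists up to time $S$.

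Now the tuning (11) and estimate (7) give $\|U_{F_l}(S,-S)\|\le e^{-cS}$ along the actual trajectory. By (8),
$$
\|x_{(l)}(S)\|\le e^{CS-cq_lS}\le e^{-cq_lS/2}.
$$
Core $j$ is within $e^{-cS}$ of $\mathcal U_j$, because it has followed $x_j^*$. Take $t_j=t_{j-1}+\tau+2S$. The multiplier is bounded throughout the stage, which gives the remaining estimates. ∎

**Proof of Theorem 1.2.** For large $q$,
$$
t_{J-1}\ge S_{J-1}\ge q^J\ge n^k.
$$
On $\mathcal E$, up to this time we have $1/2\le m\le2.2$ and $\|x_{(J)}\|\le q^{-10}$. Since $u_\star$ lies in $B_J$, estimate (10) gives
$$
(u_\star^\top Mx)^2\le Cq^{-18}W\le n^{-1/4}.
$$

Multiply $\Sigma$ and $M$ by $2Q$, and divide $x$ by $\sqrt{2Q}$. Masses, overlaps and the gap are unchanged. The initial law becomes $\mathcal N(0,I/n)$, and $I\preceq M\preceq nI$. The gap is at least $\eta/2\ge1/n$.

One unit of time in (2) corresponds to $(2Q\eta\varphi^2)^{-1}\ge1$ units for the rescaled gradient flow. The orthogonal change leading to (9) preserves both the flow and the initial law.

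Finally, $\mathcal R(x)$ has mass at most $2n^{-1/4}\le1/2$ on $u_\star$. Its objective error is therefore at least $\mathrm{gap}/4$. ∎

## 4 Applications

With a constant step size, the method SLG of [1] is $x_{i+1}=x_i-\alpha\nabla h(x_i)$.

**Corollary 4.1.** *For each instance in Theorem 1.2, there is an $\alpha_0>0$ with the following property. With probability tending to one over $x_0\sim\mathcal N(0,I/n)$, for every $0<\alpha\le\alpha_0$ and every $i\le n^k/\alpha$,*
$$
f(\mathcal R(x_i))-f(u_\star)\ge\mathrm{gap}/4.
$$
*Hence no iteration bound $\mathrm{poly}(n,\|M\|,\|M^{-1}\|,1/\mathrm{gap})/\alpha$ for this accuracy holds for all sufficiently small step sizes.*

*Proof.* The set $\mathcal E$ is compact and $h$ is smooth. Euler's method therefore converges to the flow uniformly on $\mathcal E\times[0,n^k]$. For small $\alpha$, the normalized iterates still have mass at most $1/2$ on $u_\star$. ∎

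The threshold $\alpha_0$ is not claimed to be inverse polynomial. Appending an identically zero feature to each view leaves the dynamics unchanged and alters the initial variance by a factor $1+o(1)$. The same delay thus occurs for singular $M$.

Preconditioning the same penalty removes the delay.

**Proposition 4.2.** *On the instances of Theorem 1.2, let $\dot x=-M^{-1}\nabla h(x)$ with $x(0)\sim\mathcal N(0,I/n)$. With probability tending to one,*
$$
\big(u_\star^\top M\mathcal R(x(t))\big)^2\ge1-\frac1n\qquad\text{for all }t\ge\frac{C\log n}{\mathrm{gap}}.
$$

*Proof.* We have $\dot m=-2x^\top\nabla h$. By (4), $m$ moves monotonically toward $1$, so $\varphi\ge0.4$ on $\mathcal E$.

Let $c_i$ be the coordinates of $x$ in an $M$-orthonormal eigenbasis, with $c_1=u_\star^\top Mx$. By (1), the logarithmic derivatives of $c_1$ and $c_i$ differ by $\varphi^2$ times the difference of their eigenvalues. Hence $c_1^2/\sum_{i>1}c_i^2$ grows at rate at least $0.32\,\mathrm{gap}$.

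Initially, $c_1$ is Gaussian with variance $\|Mu_\star\|^2/n\ge1/n$. So $c_1^2\ge n^{-2}$ with probability tending to one, and the claim follows. ∎

## 5 Conclusion

Exactness of SLEP and the absence of spurious local minimizers do not imply polynomial-time convergence of its gradient flow from a Gaussian start, even for one pair of canonical variables. On the instances constructed here, applying $M^{-1}$ changes the time from superpolynomial to $O(n\log n)$.

The construction relies on a non-monotone multiplier, so it does not apply to methods whose shift is the monotone Rayleigh quotient. We have not determined whether the delay can be exponential, or whether it persists for inverse polynomial step sizes.

## References

1. L. Jiang, X. Liu and N. Xiao. A smooth locally exact penalty method for optimization problems over generalized Stiefel manifolds. arXiv:2602.05631.
2. N. Xiao and X. Liu. Solving optimization problems over the Stiefel manifold by smooth exact penalty function. arXiv:2110.08986.
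3. R. Ge, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. arXiv:1604.03930.
4. S. Vary, P. Ablin, B. Gao and P.-A. Absil. Optimization without retraction on the random generalized Stiefel manifold. arXiv:2405.01702.
5. F. Alimisis, D. Kressner, N. Shao and B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665.
6. E. N. Epperly, T. Park and Y. Nakatsukasa. Fast, high-accuracy, randomized nullspace computations for tall matrices. arXiv:2602.16797.
7. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.
8. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. arXiv:1703.00887.
9. Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176 (2019), 5–37.
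10. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
11. S. Zuo. Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$. arXiv:2008.07513.
12. B. Deng. The Šil'nikov problem, exponential expansion, strong $\lambda$-lemma, $C^1$-linearization, and homoclinic bifurcation. *J. Differential Equations* 79 (1989), 189–231.
13. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31 (1979), 53–98.
14. W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104 (1997), 545–550.
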